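\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\mc{\mathcal}

\begin{document}

\title{A Short Proof of Finite-Time Stability\\ Under Denial of Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Doostmohammadian and Meskin states that an event-triggered nonlinear control loop stays finite-time stable under Denial-of-Service (DoS) attacks of small enough average frequency and duration. The loop is assumed to have a finite-time input-to-state Lyapunov function whose gain meets a growth condition. This paper gives a shorter, self-contained proof of that theorem and of its trajectory estimate. First, the Lyapunov function is replaced by its maximum with a function of the sample held at the actuator. Next, this maximum is shown to obey one memoryless differential inequality, and a single integration gives the result under a weaker condition on the attacker. Two hypotheses that are implicit in the original are made explicit: the first sample is delivered, and no solution leaves the origin while the held sample is zero. Finally, an example shows that the second cannot be dropped.

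\textit{Keywords:} Finite-time stability, Denial-of-Service, Event-triggered control, Input-to-state stability, Max-type Lyapunov function
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{eedback} loops that are closed over a network depend on the timely delivery of measurements. A Denial-of-Service (DoS) attack blocks this delivery, and the actuator must then work with an old sample while the plant moves on. A basic question in the security of such systems is how much blocking a loop can absorb and remain stable.

\textit{Motivation:} For loops that should settle in finite time, Doostmohammadian and Meskin give an explicit sufficient condition in \cite[Theorem~2]{DM}. Their proof follows a Lyapunov function $V$ of the plant state. During an attack the growth of $V$ depends on the old sample, which $V$ does not record. The proof therefore goes back to the last delivered sample and to the first lost one, and relates the two through an inverse gain. It obtains a differential inequality that contains a past value of $V$, solves it by the comparison lemma, and joins the result to a separate attack-free estimate. These steps become unnecessary once the old sample is made part of the Lyapunov function.

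\textit{Literature review:} Triggering rules derived from an input-to-state stability (ISS) Lyapunov function go back to \cite{Tab}. The frequency and duration model of DoS is due to De Persis and Tesi \cite{DPT15}. Their asymptotic analysis of nonlinear systems \cite{DPT14,DPT16} is the one that \cite{DM} adapts to finite-time stability \cite{BB}, and these three papers are the closest to the present one. A hybrid-systems treatment of output feedback, with a different trigger, is given in \cite{Dolk}. Fixed-time problems under DoS are studied in \cite{Chat,Cao}, and the accumulation of events in finite-time control in \cite{YH}.

Taking a maximum of two Lyapunov functions is a standard device of small-gain theory \cite{JMW}. In \cite{Post}, the maximum of $V$ and a gain of the sampling \emph{error} is used for event-triggered control without attacks. We borrow this device. The two triangle inequalities behind Lemma~\ref{lem_U} and the count of lost time in \eqref{eq_count} come from \cite{DPT14,DPT15,DPT16}, and are also used in \cite{DM}.

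\textit{Contribution:} We take the maximum of $V$ and a gain of the \emph{held sample}. With the right scaling, this maximum equals $V$ whenever the triggering inequality holds, and it controls the sampling error at all times. Its second entry is constant between deliveries, so the only derivative to estimate is that of $V$. The theorem then follows from one pointwise inequality, with no inverse gain, no past values and no comparison lemma.

The hypotheses are those of \cite{DM}, with the two implicit ones stated in Section~\ref{sec_traj}. The trajectory estimate applies while the state is in the region where these hypotheses hold. At no extra cost, the constant $c+2\mu$ in the attack condition of \cite{DM} is lowered to $\max\{c,\mu\}-c(1-\lambda)$. We also verify Lyapunov stability, which does not follow from the trajectory estimate alone, and show that events cannot accumulate before the loop has settled.

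\section{The Framework}
\subsection{Finite-time Input-to-State Stability}
Let $\hat x(t)$ be the latest sample of the state $x(t)\in\mathbb{R}^n$ to have been delivered, and let $e=\hat x-x$. With the feedback $u=\psi(\hat x)$, the closed loop is
\begin{equation}\label{eq_sys}
\dot x=f(x,\psi(\hat x))=:F(x,e),\qquad x(0)=x_0 .
\end{equation}

\begin{defn}
For a given attack sequence, the closed loop is (locally) finite-time stable (FTS) if the origin is Lyapunov stable and every trajectory that starts in some neighborhood of the origin is identically zero after a finite time.
\end{defn}

We write $\mc{K}_\infty$ for the class of increasing homeomorphisms of $[0,\infty)$.

\begin{ass}\label{ass_V}
There are an open neighborhood $\mc{V}$ of the origin, a $C^1$ function $V$ on $\mc{V}$, functions $\alpha_1,\alpha_2,\gamma\in\mc{K}_\infty$, and constants $c>0$ and $0<a<1$ such that, for all $x\in\mc{V}$ and all $e$,
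\begin{gather}
\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\label{eq_alpha}\\
\nabla V(x)\,F(x,e)\le -cV^a(x)+\gamma(\|e\|).\label{eq_iss}
\end{gather}
\end{ass}

\subsection{Trajectories}\label{sec_traj}
Transmissions are attempted at event instants $0=t_0\le t_1\le\cdots$. A trajectory $x$ is continuous, and between events it is absolutely continuous and satisfies \eqref{eq_sys} almost everywhere. If the events accumulate, $\hat x$ takes its left limit at that instant. As in \cite{DM}, the existence of trajectories is presupposed (see Remark~\ref{rem_exist}). Each trajectory is followed until it leaves $\mc{V}$, if it ever does.

Two hypotheses are implicit in \cite{DM}:
\begin{itemize}
\item[(H1)] The transmission at $t_0=0$ succeeds.
\item[(H2)] The unique forward solution of $\dot x=f(x,\psi(0))$, $x(0)=0$, is $x\equiv0$.
\end{itemize}
Without (H1), the input of \cite{DM} is undefined at start-up; Remark~\ref{rem_start} treats that case. Hypothesis (H2) is presupposed when \cite[Definition~1]{DM} speaks of \emph{the} trajectory from each initial state, and Section~\ref{sec_ex} shows that the theorem is false without it.

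Let $T\in[0,\infty]$ be the first time at which $x=\hat x=0$. By (H2), the state cannot leave zero while the held sample is zero, so every later sample is zero as well. Thus $x(t)=0$ for $t\ge T$.

\subsection{Control Objective}
The proof consists of two tasks.

\textbf{Problem 1:} Find a function of $(x,\hat x)$ that always controls the error and that reduces to $V$ under the triggering inequality.

\textbf{Problem 2:} Bound its derivative, and deduce that the loop is FTS under DoS.

\section{Event-triggered Mechanism}
This section solves Problem~1. The growth condition and the trigger are those of \cite{DM}.

\begin{ass}\label{ass_mu}
There is $\mu>0$ such that $\gamma(4\|x\|)\le\mu\,\alpha_1^a(\|x\|)$ for all $x\in\mc{V}$.
\end{ass}

In particular, $\gamma(4\|x\|)\le\mu V^a(x)$. Fix $0<\lambda<1$. A successful transmission at $t_k$ sets $\hat x=x(t_k)$, and the next event occurs at
\begin{equation}\label{eq_trig}
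t_{k+1}=\inf\big\{t>t_k:\ \gamma(4\|x(t_k)-x(t)\|)>c(1-\lambda)V^a(x(t))\big\}.
\end{equation}
Put $M=\max\{c,\mu\}$ and define $U=U(x,\hat x)\ge0$ by
\begin{equation}\label{eq_U}
U^a=\max\Big\{V^a(x),\ \frac{\gamma(2\|\hat x\|)}{M}\Big\}.
\end{equation}
Then $U\ge V$, and $U$ vanishes only at $x=\hat x=0$.

\begin{lem}\label{lem_U}
Under Assumptions~\ref{ass_V} and~\ref{ass_mu}, for all $x\in\mc{V}$ and all $\hat x$:
\begin{itemize}
\item[(i)] $\gamma(\|e\|)\le MU^a$;
\item[(ii)] if $\gamma(4\|e\|)\le cV^a(x)$, then $U=V(x)$.
\end{itemize}
\end{lem}
\begin{proof}
Since $e=\hat x-x$,
\[
\gamma(\|e\|)\le\max\{\gamma(2\|x\|),\gamma(2\|\hat x\|)\}\le MU^a .
\]
Since $\hat x=x+e$, the hypothesis of (ii) gives
\[
\gamma(2\|\hat x\|)\le\max\{\gamma(4\|x\|),\gamma(4\|e\|)\}\le MV^a(x).\qedhere
\]
\end{proof}

\section{Finite-Time Stability under Denial-of-Service}
We turn to Problem~2. The attacks occupy intervals $H_j=[\sigma_j,\sigma_j+\tau_j)$ with $\tau_j>0$, and a transmission fails exactly when it is attempted in one of them. Let $N(t)$ be the number of attacks that begin in $[0,t)$, and let $\Xi(t)=[0,t)\cap\bigcup_jH_j$.

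\begin{ass}[DoS frequency]\label{ass_f}
There are $\eta\ge0$ and $\tau_D>0$ with $N(t)\le\eta+t/\tau_D$ for all $t\ge0$.
\end{ass}

\begin{ass}[DoS duration]\label{ass_d}
There are $\kappa\ge0$ and $\theta>1$ with $|\Xi(t)|\le\kappa+t/\theta$ for all $t\ge0$.
\end{ass}

The hybrid mechanism of \cite{DM} has two cases, with constants $0<\underline\Delta\le\overline\Delta$.
\begin{itemize}
\item Case (I): the transmission at $t_k$ succeeds. Then $\hat x$ becomes $x(t_k)$, and $t_{k+1}$ is given by \eqref{eq_trig}.
\item Case (II): it fails. Then $\hat x$ is unchanged, and $\underline\Delta\le t_{k+1}-t_k\le\overline\Delta$.
\end{itemize}

\begin{lem}\label{lem_zeno}
Under Assumption~\ref{ass_V}, the events of a trajectory in $\mc{V}$ do not accumulate before $T$.
\end{lem}
\begin{proof}
Suppose $t_k\to t_\infty<\infty$. Every failure is followed by a pause of at least $\underline\Delta$, so Case~(I) applies for all large $k$. Then \eqref{eq_trig} and continuity give
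\[
c(1-\lambda)V^a(x(t_{k+1}))\le\gamma(4\|x(t_k)-x(t_{k+1})\|)\longrightarrow0 .
\]
Hence $x(t_\infty)=\hat x(t_\infty)=0$, and $T\le t_\infty$.
\end{proof}

The choice $K=c+2\mu$ in the following statement is \cite[Theorem~2]{DM}. We write $[z]_+=\max\{z,0\}$.

\begin{theorem}\label{thm}
Let the loop \eqref{eq_sys}, with the mechanism of Cases (I)--(II), satisfy Assumptions~\ref{ass_V}--\ref{ass_d}, (H1) and (H2). Let $K\ge M-c(1-\lambda)$, and suppose that
\begin{equation}\label{eq_cond}
\frac1\theta+\frac{\overline\Delta}{\tau_D}<\frac{c\lambda}{K}.
\end{equation}
Then the loop is FTS. For as long as a trajectory stays in $\mc{V}$,
\begin{equation}\label{eq_est}
\|x(t)\|\le r(t):=\alpha_1^{-1}\Big(\big[\alpha_2(\|x_0\|)^{1-a}+(1-a)(\rho-\xi t)\big]_+^{\frac1{1-a}}\Big),
\end{equation}
where
\[
\xi=c\lambda-K\Big(\frac1\theta+\frac{\overline\Delta}{\tau_D}\Big)>0,\qquad \rho=K(\kappa+\overline\Delta\eta).
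\]
If $\mc{V}$ contains the ball $\|x\|\le r(0)$ (for instance, if $\mc{V}=\mathbb{R}^n$), or if $x_0$ is small enough, then the trajectory never leaves $\mc{V}$ and
\begin{equation}\label{eq_T}
T\le\frac{V^{1-a}(x_0)+(1-a)\rho}{(1-a)\xi}.
\end{equation}
\end{theorem}

\begin{proof}
Consider times $t<T$ up to which $x$ has stayed in $\mc{V}$. Let $\chi=0$ on the intervals $[t_k,t_{k+1})$ of Case~(I), and $\chi=1$ on those of Case~(II). On each interval, $U$ is the maximum of $V(x(t))$ and a constant, so it is absolutely continuous. We claim that
\begin{equation}\label{eq_key}
\dot U\le(K\chi-c\lambda)\,U^a\qquad\text{almost everywhere.}
\end{equation}
In Case~(I) we have $\gamma(4\|e\|)\le c(1-\lambda)V^a$. So $U=V$ by Lemma~\ref{lem_U}(ii), and \eqref{eq_iss} gives $\dot U\le-c\lambda U^a$. In Case~(II), $U$ has almost everywhere the derivative of an entry that attains the maximum. So either $\dot U=0$, or $U=V$ and $\dot U=\dot V\le(M-c)U^a$ by \eqref{eq_iss} and Lemma~\ref{lem_U}(i). Since $0\le M-c\le K-c\lambda$, the claim follows.

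A successful transmission makes $e=0$, and therefore resets $U$ to $V$ by Lemma~\ref{lem_U}(ii). Thus $U$ starts at $V(x_0)$ and never jumps upward. On $[0,t]$ it is positive and, by Lemma~\ref{lem_zeno}, has finitely many jumps. Dividing \eqref{eq_key} by $U^a$ and integrating gives
\begin{equation}\label{eq_int}
0<U^{1-a}(t)\le V^{1-a}(x_0)+(1-a)\Big(K\int_0^t\chi\,ds-c\lambda t\Big).
\end{equation}
Now $\chi=1$ only during an attack or within $\overline\Delta$ after its end. Hence
\begin{equation}\label{eq_count}
K\int_0^t\chi\,ds-c\lambda t\le K\big(|\Xi(t)|+\overline\Delta N(t)\big)-c\lambda t\le\rho-\xi t .
\end{equation}
Together with $V\le U$ and \eqref{eq_alpha}, this proves \eqref{eq_est} before $T$, and from $T$ on we have $x=0$. Because $r(t)\le r(0)$, the trajectory cannot leave $\mc{V}$ if $\mc{V}$ contains the ball $\|x\|\le r(0)$. For any trajectory that stays in $\mc{V}$, the positivity in \eqref{eq_int} gives \eqref{eq_T}.

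It remains to treat small $x_0$. By (H1) and Assumption~\ref{ass_f}, some interval $[0,\sigma)$ is free of attacks, and $\chi=0$ on it. Let $x_0$ be so small that $V^{1-a}(x_0)<(1-a)c\lambda\sigma$ and that $\mc{V}$ contains the ball $\|x\|\le\alpha_1^{-1}(V(x_0))$. Then \eqref{eq_int} keeps $x$ in this ball up to time $\min\{T,\sigma\}$, and it forces $T<\sigma$. So $x$ stays in the ball forever. The radius tends to zero with $x_0$, and the loop is FTS.
\end{proof}

The proof is now complete. The remarks below concern the scope of the statement.

\begin{rem}\label{rem_exist}
If $f$ and $\psi$ are continuous, trajectories exist on $[0,\infty)$ for the initial states in the last sentence of Theorem~\ref{thm}. Peano's theorem supplies a solution between events, and \eqref{eq_int} keeps it in a compact subset of $\mc{V}$. So $\dot x$ is bounded, and $x$ has a limit at any accumulation of events. That limit is zero by the proof of Lemma~\ref{lem_zeno}, and the trajectory continues as $x\equiv0$.
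\end{rem}

\begin{rem}\label{rem_start}
Hypothesis (H1) can be dropped if $f$ and $\psi$ are continuous and, as in \cite{DPT14}, one sets $\hat x=0$ until the first delivery. We still have $U(0)=V(x_0)$, so only the last paragraph of the proof changes. We use continuous dependence \cite[Ch.~II, Theorem~3.2]{Hart}: if $g$ is continuous and $y\equiv0$ is the unique forward solution of $\dot y=g(y)$ from $0$, then solutions tend to $0$ uniformly on $[0,\overline\Delta]$ as $y(0)\to0$.

By (H2), this applies to $y=(x,\hat x)$ with $\dot{\hat x}=0$. So for every small $\varepsilon\in(0,1)$ there is $\delta(\varepsilon)\in(0,\varepsilon)$ such that $U(t_k)\le\delta(\varepsilon)$ implies $U\le\varepsilon$ on an interval $[t_k,t_{k+1})$ of Case~(II). Elsewhere $U$ does not increase. If $V(x_0)\le1$, then \eqref{eq_int} and \eqref{eq_count} allow at most $\ell=\lceil((1-a)^{-1}+\rho)/(\xi\underline\Delta)\rceil$ such intervals before $T$. Therefore $V(x_0)\le\delta^{\circ\ell}(\varepsilon)$, the $\ell$-fold iterate, gives $U\le\varepsilon$ throughout. For small $\varepsilon$ this also keeps $x$ in $\mc{V}$. The stability obtained in this way is uniform over all attacks with the given $\eta,\tau_D,\kappa,\theta$.
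\end{rem}

\begin{rem}
The settling-time bound displayed inside the proof in \cite{DM} omits the factor $1-a$ in the denominator of \eqref{eq_T}. The estimate derived there also leads to \eqref{eq_T}.
\end{rem}

\section{Illustrative Examples}\label{sec_ex}
Let $s(x)=\mathrm{sgn}(x)|x|^{1/2}$. In both examples $V(x)=x^2$, $\alpha_1(r)=\alpha_2(r)=r^2$ and $a=3/4$.

First, take the system studied in \cite{DM}, namely $\dot x=-s(x)+x+u$ with $u=-2\hat x$. Here
\[
\dot V=-2|x|^{3/2}-2x^2-4xe\le-2V^{3/4}+2e^2 .
\]
So $c=2$ and $\gamma(r)=2r^2$, and $\mu=32\sqrt3$ works on $\mc{V}=(-3,3)$. Hypothesis (H2) holds because, with $u=0$, $|x|$ decreases when $0<|x|<1$. For $\lambda=1/2$, the right side of \eqref{eq_cond} is $1/(2+64\sqrt3)\approx0.0089$ with the constant of \cite{DM}. With the smallest $K$ allowed here it is $1/(32\sqrt3-1)\approx0.0184$.

Next, to see that (H2) cannot be dropped, take $\dot x=s(x)+u$ with $u=-2s(\hat x)$. Then $\dot V=2|x|^{3/2}-4x\,s(\hat x)$. If $|e|\le\frac7{16}|x|$, then $x\,s(\hat x)\ge\frac34|x|^{3/2}$ and $\dot V\le-|x|^{3/2}$. Otherwise $|x|$ and $|\hat x|$ are at most $4|e|$, and $\dot V+|x|^{3/2}\le7(4|e|)^{3/2}$. So Assumptions~\ref{ass_V} and~\ref{ass_mu} hold on $\mathbb{R}$ with $c=1$, $\gamma(r)=56r^{3/2}$ and $\mu=448$.

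A single attack $[\sigma,\sigma+1)$ with $\sigma>0$ satisfies (H1), Assumptions~\ref{ass_f} and~\ref{ass_d}, and \eqref{eq_cond}, with $\kappa=\eta=1$ and $\theta,\tau_D$ large. Yet there is a trajectory from $x_0=0$ with
\[
x(t)=\tfrac14[t-\sigma]_+^2,\qquad 0\le t<\sigma+1 .
\]
Indeed, its first event after $t_0$ is $t_1=\sigma$, all attempts during the attack fail, and $\hat x$ stays zero. This trajectory violates Lyapunov stability. It also violates \eqref{eq_est} if $\sigma\ge\rho/\xi$.

\section{Concluding Remarks}
Under DoS the held sample is part of the state of the loop. Including it in the Lyapunov function reduces the theorem of \cite{DM} to Lemma~\ref{lem_U} and the integration of \eqref{eq_key}. The derivation of \eqref{eq_key} does not use $a<1$. For $a=1$ it yields $V(x(t))\le V(x_0)\exp(\rho-\xi t)$, an estimate of the kind obtained in \cite{DPT14,DPT16}. Two questions are left open: whether \eqref{eq_cond} is sharp for the smallest $K$, and whether a similar function can handle separate attacks on the measurement and input channels.

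\end{document}
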